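# A short proof of polynomial solvability for uncapacitated concave cost grid flows with a fixed number of echelons and one echelon of sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the uncapacitated minimum concave cost flow problem on a grid with $L$ echelons and $T$ periods. The grid has forward, downward and possibly backward arcs, whose nonnegative concave costs are given by a value oracle. He, Ahmed and Nemhauser proved that the problem is polynomially solvable when $L$ is fixed and the sources occupy a single echelon. We give a short, self-contained proof of this theorem. The cumulative downward flows of an extreme solution are linked by a connected graph of tight equations. A shortest path in this graph from any entry to a zero entry crosses each echelon at most twice, which leaves polynomially many possible values. The resulting algorithm uses $O(T^{(2L-1)^2})$ arithmetic operations and oracle queries.

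## 1 Introduction

The subject of this paper is the concave cost flow problem on a grid (CFG). Write $[n]=\{1,\dots,n\}$. The network has a node $v_{l,t}$ for each *echelon* $l\in[L]$ and *period* $t\in[T]$. Its arc set $A$ contains all *forward* arcs $(v_{l,t},v_{l,t+1})$, all *downward* arcs $(v_{l,t},v_{l+1,t})$, and an arbitrary subset of the *backward* arcs $(v_{l,t+1},v_{l,t})$. Each node $v$ has a real supply $b(v)$, and is a *source* if $b(v)>0$ and a *sink* if $b(v)<0$. The problem is

$$
\begin{array}{lll}
\text{minimize} & \sum_{a\in A}c_a(x_a)\\
\text{s.t.} & \sum_{a\text{ leaves }v}x_a-\sum_{a\text{ enters }v}x_a=b(v) & \text{for every node } v,\\
& x_a\ge 0 & \text{for every } a\in A,
\end{array}
\tag{1}
$$

where each $c_a:[0,\infty)\to[0,\infty)$ is concave and given by a value oracle. A *flow* is a feasible point of (1), and an *extreme flow* is an extreme point of the feasible set. As in [4], the instance is assumed feasible. Running time counts arithmetic operations, comparisons and oracle queries.

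CFG contains the lot-sizing model of Wagner and Whitin [11] and the multi-echelon model of Zangwill [12]. These have a single source, as do the models with intermediate demands studied by Zhao and Zhang [13]. Erickson, Monma and Veinott [2] handled planar networks whose sources and sinks lie on a bounded number of faces, a condition that fails when there are many sinks at intermediate echelons. He, Ahmed and Nemhauser treated one echelon of sources and two echelons of sinks in [5]. In [4, Theorem 1] they allowed sinks at any fixed number of echelons, and this is the theorem we reprove. Their argument selects a lexicographically largest path decomposition of an extreme flow and analyzes it by a double induction on periods and echelons.

The closest later work is the second proof by Ahmed, He, Li and Nemhauser [1, Section 4]. It constructs a special spanning tree for each extreme flow, and then uses planarity to show that the flow on an arc is a sum of supplies following a restricted pattern. For the grid without backward arcs, it gives a running time of $O(LT^{8L^2-12L+5})$. Backward arcs are discussed there as an extension.

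Assuming that all sources are at one echelon, we prove the following, with or without backward arcs.

1. In every extreme flow, the total amount sent from one echelon to the next during the first $t$ periods lies in one explicit set of at most $(T+1)^{2L}$ numbers.
2. For fixed $L$, CFG is solvable in $O(T^{(2L-1)^2})$ time.

The proof needs no path decomposition, spanning tree construction, induction or topological lemma. It rests on one observation (Proposition 3): a stretch of an echelon that has no source and receives no flow also sends no flow down, so a path that goes around it from above can be shortened.

The remaining ingredients are known. The plan of listing the values of extreme flows and running a dynamic program (DP) over the periods comes from [1, 4]. Cumulative production is a classical state variable in lot-sizing [3, 8]; see [9] for a recent single-echelon treatment. Our cumulative variables are also a form of the face potentials used for planar flows [6, 7]. Proposition 2 is the standard fact that the tight constraints at a vertex of a system of difference constraints form a connected graph, which Papadopoulos [10, Theorem 3.2] uses in the same way for one echelon. The contribution here is Proposition 3 and the short route to the theorem that it provides.

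Section 2 sets up the DP and proves the theorem, and Section 3 concludes. The routine proof of Proposition 2 is in Appendix A.

## 2 CFG with one echelon of sources

Some extreme flow is optimal. Indeed, every flow is a convex combination of the finitely many extreme flows plus a nonnegative vector. Dropping that vector does not raise the cost, because a nonnegative concave function on $[0,\infty)$ is nondecreasing. By concavity, one of the extreme flows in the combination then costs no more than the original flow.

We describe flows by arrays $y=(y_{l,t})$ indexed by the *points* $(l,t)$ with $0\le l\le L$ and $0\le t\le T$. Let $B_{l,t}=\sum_{s=1}^t b(v_{l,s})$, so that $B_{l,0}=0$. For any array $y$, put

$$
\begin{aligned}
d_{l,t}&=y_{l,t}-y_{l,t-1} && (0\le l\le L,\ t\in[T]),\\
h_{l,t}&=y_{l-1,t}+B_{l,t}-y_{l,t} && (l\in[L],\ 0\le t\le T).
\end{aligned}
\tag{2}
$$

The *array of a flow* is obtained by letting $y_{l,t}$ be the total flow on the downward arcs leaving $v_{l,1},\dots,v_{l,t}$. This sum is empty if $l\in\{0,L\}$ or $t=0$. For $l\in[L-1]$, the flow on the downward arc leaving $v_{l,t}$ is then $d_{l,t}$. Adding the balance constraints of $v_{l,1},\dots,v_{l,t}$ shows that $h_{l,t}$ is the net flow from $v_{l,t}$ to $v_{l,t+1}$ for $t\in[T-1]$, and that $h_{l,T}=0$. Hence, for all $l$ and $t$,

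$$
y_{0,t}=y_{L,t}=y_{l,0}=0,\qquad h_{l,T}=0, \tag{3}
$$

$$
d_{l,t}\ge0,\qquad h_{l,t}\ge 0\ \text{ if } t\in[T-1] \text{ and } (v_{l,t+1},v_{l,t})\notin A. \tag{4}
$$

Call an array *feasible* if it satisfies (3) and (4). Given a feasible $y$, define $x(y)$ by sending $d_{l,t}$ down from $v_{l,t}$, and $|h_{l,t}|$ between $v_{l,t}$ and $v_{l,t+1}$, forward if $h_{l,t}>0$ and backward if $h_{l,t}<0$. All other arcs carry zero. By (2),

$$
h_{l,t}-h_{l,t-1}+d_{l,t}-d_{l-1,t}=b(v_{l,t}),
$$

so $x(y)$ is a flow, and its array is $y$. An extreme flow never uses two opposite arcs, since both could otherwise be raised or lowered by a small common amount. Thus every extreme flow equals $x(y)$ for its own array $y$.

Minimizing the cost of $x(y)$ over feasible arrays is a DP with the following components.

1. **Stages.** These are $t=0,1,\dots,T$.
2. **States.** A state at stage $t$ is a column $(y_{0,t},\dots,y_{L,t})$ whose first and last entries are zero. By (3), the only state at stage $0$ is the zero column, and the only state at stage $T$ has $y_{l,T}=\sum_{j\le l}B_{j,T}$.
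3. **Transitions.** States at stages $t-1$ and $t$ determine $d_{l,t}$ and $h_{l,t}$ for all $l$. The transition is allowed if these numbers satisfy (4).
4. **Costs.** A transition is charged the cost, under $x(y)$, of all downward arcs in period $t$ and all arcs between periods $t$ and $t+1$.

Sequences of allowed transitions from stage $0$ to stage $T$ correspond exactly to feasible arrays $y$, and the total charge is the cost of $x(y)$. It remains to restrict the states to a small set.

### 2.1 Polynomial solvability

**Theorem 1.** *Fix $L$. Every instance of CFG whose sources occupy a single echelon, with or without backward arcs, can be solved with $O(T^{(2L-1)^2})$ arithmetic operations, comparisons and oracle queries.*

*Proof.* If $L=1$, each stage has one state and the DP takes $O(T)$ time. Let $L\ge2$. List the set $Y$ of Proposition 1 below, in $O(T^{2L})$ time. At stages $1,\dots,T-1$, keep only the states with entries in $Y$. By Proposition 1, the array of an optimal extreme flow survives. A cheapest sequence of transitions through the remaining states therefore gives an optimal flow.

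Each stage has at most $(T+1)^{2L(L-1)}$ states, so there are at most $T(T+1)^{4L(L-1)}$ transitions. Each is tested and priced in $O(L)$ time. A shortest path in an acyclic graph is found in linear time, and $4L(L-1)+1=(2L-1)^2$. □

**Proposition 1.** *If the sources occupy a single echelon, then every entry of the array of an extreme flow belongs to*

$$
Y=\Big\{\sum_{j=1}^{L}\big(B_{j,\alpha_j}-B_{j,\beta_j}\big)\ :\ \alpha_j,\beta_j\in\{0,1,\dots,T\}\Big\},
$$

*a set of at most $(T+1)^{2L}$ numbers.*

### 2.2 Structure of extreme flows

Fix an extreme flow with array $y$. Picture the point $(l,t)$ as lying between echelons $l$ and $l+1$ and between periods $t$ and $t+1$. We join two neighboring points when no flow passes between them.

**Definition 1.** *The tight graph $H$ has the points $(l,t)$ as its vertices. It has*

- *a horizontal edge between $(l,t-1)$ and $(l,t)$ if $d_{l,t}=0$, that is, if $y_{l,t}=y_{l,t-1}$;*
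- *a vertical edge between $(l-1,t)$ and $(l,t)$ if $h_{l,t}=0$, that is, if $y_{l,t}=y_{l-1,t}+B_{l,t}$.*

A move from $(l-1,t)$ to $(l,t)$ is a *down step*, and the reverse move is an *up step*. Either one *crosses echelon $l$ in column $t$*. Let $Z$ be the set of points at which $y$ is zero. It is nonempty by (3).

**Proposition 2.** *The graph $H$ is connected.*

*Proof.* This is a perturbation argument, given in Appendix A. □

**Proposition 3.** *Suppose that the sources occupy a single echelon. On a path in $H$ with the fewest edges from a given point to $Z$, all down steps come before all up steps.*

*Proof.* Let all sources be at echelon $k$. By (3) and (4), for every $t$,

$$
0\le y_{k-1,t}\le y_{k-1,T}=\sum_{j<k}B_{j,T}\le 0,
$$

so all points $(k-1,t)$ belong to $Z$.

Suppose the claim fails. Then some up step is followed by a down step with only horizontal steps in between. The path thus goes up from $(l,s)$ to $(l-1,s)$, horizontally to $(l-1,t)$, and down to $(l,t)$, as in Figure 1.

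```
 (l-1,s) ─────────────────────── (l-1,t)
    │      nodes of echelon l       │
  (l,s) · · · · · · · · · · · · · (l,t)
```

*Figure 1: A detour (solid) and its shortcut (dotted).*

A shortest path meets $Z$ only at its last point, so $(l-1,s)\notin Z$. Hence $l\ne k$, and echelon $l$ has no source. The horizontal edges give $y_{l-1,s}=y_{l-1,t}$, and the two vertical edges then give

$$
y_{l,t}-y_{l,s}=B_{l,t}-B_{l,s}. \tag{5}
$$

As a function of $r$, $y_{l,r}$ is nondecreasing by (4), while $B_{l,r}$ is nonincreasing because echelon $l$ has no source. Both sides of (5) are therefore zero, and $y_{l,r}$ is constant for $r$ between $s$ and $t$. So $H$ contains the horizontal path from $(l,s)$ to $(l,t)$. Using it in place of the detour saves two edges, a contradiction. □

*Proof of Proposition 1.* Given a point $(l,t)$, take a path in $H$ with the fewest edges from it to $Z$. Such a path exists by Proposition 2. By Proposition 3, it crosses each echelon $j$ at most once downward, say in column $\beta_j$, and at most once upward, say in column $\alpha_j$. If a crossing does not occur, set the corresponding index to $0$, and recall that $B_{j,0}=0$.

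Along the path, a horizontal step leaves the value of $y$ unchanged. The down step across echelon $j$ adds $B_{j,\beta_j}$, and the up step subtracts $B_{j,\alpha_j}$. The final value is zero, so

$$
y_{l,t}=\sum_{j=1}^L\big(B_{j,\alpha_j}-B_{j,\beta_j}\big)\in Y. \qquad\square
$$

## 3 Conclusion and future work

We have reproved the polynomial solvability of uncapacitated CFG with a fixed number of echelons and one echelon of sources, by shortening a path in a graph of tight equations. The assumption on the sources enters only through Proposition 3. Unless P = NP, neither this assumption [1] nor the assumption that $L$ is fixed [4, Theorem 2] can be removed. The capacitated results of [1, 4] are outside the scope of this paper.

For $L\ge 2$, the exponent in Theorem 1 is smaller than that of [1] by $4(L-1)^2$, although we made no attempt to optimize it. It is quadratic in $L$ because the DP combines $L-1$ independently chosen elements of $Y$ in each state. A natural next step is to seek an equally simple algorithm whose exponent is linear in $L$.

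## A Proof of Proposition 2

*Proof.* By (3), $d_{0,t}=d_{L,t}=0$ and $h_{l,0}=h_{l,T}=0$. So the border points, those with $l\in\{0,L\}$ or $t\in\{0,T\}$, lie in one component of $H$. Suppose that $K$ is another component, and let $y^{\pm}$ be obtained from $y$ by adding $\pm\varepsilon$ to the entries indexed by $K$.

The border entries do not change. A quantity in (2) that is zero corresponds to an edge of $H$, which has both ends or neither end in $K$, so it stays zero. For small $\varepsilon>0$, every nonzero quantity in (2) keeps its sign. Hence $y^+$ and $y^-$ are feasible, and $x(\cdot)$ is affine on the segment between them. The extreme flow $x(y)$ is therefore the midpoint of the flows $x(y^+)$ and $x(y^-)$. These flows are distinct because their arrays are, a contradiction. □
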